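# On the Finite Length of the Bregman Proximal Point Algorithm with Well-Conditioned or Entropic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the length of the sequence generated by the Bregman proximal point algorithm (BPPA) for a solvable convex minimization problem in $\mathbb{R}^n$. The proximal parameters are arbitrary, and the objective need not be strongly convex or satisfy a Kurdyka–Łojasiewicz inequality. If the kernels are strongly convex and smooth with uniformly bounded condition numbers, then the length is at most a constant times the initial distance to the solution set, even when the kernel changes arbitrarily at every iteration. The constant is not explicit, and depends only on the dimension and the bound on the condition numbers. For a fixed entropic kernel, such as the Boltzmann–Shannon entropy, the length is also finite, even when the solutions lie on the boundary of its domain. The first result comes from a theorem on nested convex sets. In the finite-dimensional convex case, this theorem also removes the Kurdyka–Łojasiewicz assumption from two standard convergence theorems for descent methods.

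**Keywords.** Bregman proximal point algorithm; Finite length; Kurdyka–Łojasiewicz inequality; Self-contracted curve; Variable metric.

## 1. Introduction

We are concerned with the problem

$$\min_x f(x), \tag{1.1}$$

in which $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with solution set $X^*$. Given parameters $\lambda_k>0$ and Legendre functions $h_k$, called kernels, the Bregman proximal point algorithm (BPPA) computes

$$x_{k+1}=\arg\min_x\Big\{f(x)+\frac1{\lambda_k}D_{h_k}(x,x_k)\Big\}, \tag{1.2}$$

where $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. For a fixed kernel $h_k=h$, the method is due to Censor and Zenios [1]; see also [2]. Guo and Zhu [3] proved that the function values converge linearly when $f$ is $\mu$-strongly convex relative to $h$ and the parameters are bounded away from zero. To treat the iterates, they further assumed that $h$ is $\alpha$-strongly convex and $\beta$-smooth and that $\lambda_k\ge\lambda>(\beta-\alpha)/(\alpha\mu)$, which makes each step a contraction. When $\mu=0$, their Lipschitz constant becomes $\beta/\alpha$, which gives no control over many steps. For the explicit counterpart of (1.2), such a kernel can indeed amplify perturbations exponentially [4].

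No linear rate holds for all convex functions. We ask whether the iterates still have *finite length*, that is, whether $\sum_k\|x_{k+1}-x_k\|<\infty$. There are two established ways to prove this property.

The first uses the Kurdyka–Łojasiewicz (KL) inequality [5, 6] and tolerates changing metrics [7]. However, a smooth convex function on the plane may violate the KL inequality [8], and some classical methods fail to converge on smooth convex problems [9].

The second uses self-contracted curves. It applies to all convex functions, and it gives finite length for the Euclidean gradient flow and proximal point algorithm [10, 11]. It extends to Riemannian manifolds [12], finite-dimensional normed spaces [13] and certain metric spaces [14]. It relies on monotonicity in one fixed metric, and one natural relaxation already admits bounded curves of infinite length in $\mathbb{R}^3$ [15]. A Bregman distance is not a metric. When the kernel changes, the standard convergence results for convex problems require summable variation, such as $D_{h_{k+1}}\le(1+\epsilon_k)D_{h_k}$ with $\sum_k\epsilon_k<\infty$ [16, 17].

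We prove the following results, in which the parameters $\lambda_k$ are arbitrary.

- Let $X^*\neq\emptyset$, and let $h_k$ be $\alpha_k$-strongly convex and $\beta_k$-smooth with $\beta_k/\alpha_k\le\kappa$. With no relation between successive kernels,
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le C\operatorname{dist}(x_0,X^*), \tag{1.3}$$
where $C$ depends only on $n$ and $\kappa$ (Theorem 3.2). For a fixed Legendre kernel, a bound of this form holds for all $f$ exactly when the kernel satisfies an angle condition (Corollary 3.1).
- For a convex function on $\mathbb{R}^n$ with a minimizer, the descent conditions of [5] and of [6] each imply finite length without the KL inequality (Corollary 3.2).
- For a fixed entropic kernel (Definition 2.3), the length is finite whenever $f$ attains its minimum over the domain of the kernel, possibly on the boundary (Theorem 3.3).

To our knowledge, these results are new. Examples show that (1.3) fails in infinite dimension, and that the length can be infinite for a polynomial kernel in the plane.

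Section 2 collects definitions and elementary lemmas. Section 3 contains the main results and the examples, and Section 4 lists what remains open.

## 2. Preliminary

The norm is Euclidean, $\mathbb{S}$ is the unit sphere, and $[f\le t]=\{x:f(x)\le t\}$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz on $\mathbb{R}^n$.

**Definition 2.1.** [18] A proper lower semicontinuous convex function $h$ is *Legendre* if $U=\operatorname{int}\operatorname{dom}h$ is nonempty, $h$ is differentiable and strictly convex on $U$, and $\|\nabla h\|\to\infty$ at the boundary of $U$.

We always assume that the iterates (1.2) exist and that $x_k,x_{k+1}\in\operatorname{int}\operatorname{dom}h_k$. This is automatic for strongly convex smooth kernels. The next lemma is standard [2].

**Lemma 2.1.** *The values $f(x_k)$ are nonincreasing, and*

$$g_{k+1}:=\lambda_k^{-1}\big(\nabla h_k(x_k)-\nabla h_k(x_{k+1})\big)\in\partial f(x_{k+1}). \tag{2.1}$$

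*Moreover, for every $w\in\operatorname{dom}h_k$,*

$$\lambda_k\big(f(x_{k+1})-f(w)\big)\le D_{h_k}(w,x_k)-D_{h_k}(w,x_{k+1}). \tag{2.2}$$

*Proof.* The first claim follows by comparing $x_{k+1}$ with $x_k$ in (1.2), and (2.1) is the optimality condition. By (2.1), the left side of (2.2) is at most $\lambda_k\langle g_{k+1},x_{k+1}-w\rangle$. This equals the right side minus $D_{h_k}(x_{k+1},x_k)$. □

**Definition 2.2.** A Legendre function $h$ satisfies the *angle condition* with constant $c\in(0,1]$ if

$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge c\,\|\nabla h(x)-\nabla h(y)\|\,\|x-y\|\qquad\text{for all }x,y\in U.$$

**Remark 2.1.** This property of $\nabla h$ is called $\delta$-monotonicity in [19]. It holds with $c=\alpha/\beta$ if $h$ is $\alpha$-strongly convex and $\beta$-smooth. It also holds with $c=1/\kappa$ if $h\in C^2(\mathbb{R}^n)$ and every $\nabla^2h(x)$ is positive definite with condition number at most $\kappa$, because averaging preserves this bound. An example is $\frac14\|x\|^4+\frac12\|x\|^2$, with $\kappa=3$.

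**Definition 2.3.** An *entropic kernel* is a function $h(x)=\sum_{i=1}^J\varphi_i(\xi_i(x))$ of the following kind. The $\xi_i$ are affine functions whose gradients span $\mathbb{R}^n$. Each $\varphi_i$ is one of

$$\tfrac12t^2\ \ (t\in\mathbb{R}),\qquad t\log t\ \ (t\ge0),\qquad -\frac{t^p}{p(1-p)}\ \ (t\ge0,\ 0<p<1).$$

The set $U$ on which $\xi_i>0$ for all nonquadratic $\varphi_i$ is nonempty.

The Boltzmann–Shannon and Fermi–Dirac entropies are examples. An entropic kernel is continuous on its domain $\overline U$, and it is strongly convex on bounded convex subsets of $\overline U$. Its terms satisfy a reverse triangle inequality.

**Lemma 2.2.** *For each function $\varphi$ listed in Definition 2.3 there is $\theta\in(0,1]$ such that*

$$\sqrt{D_\varphi(r,t)}\ge\sqrt{D_\varphi(r,s)}+\theta\sqrt{D_\varphi(s,t)}$$

*whenever $r,t\in\operatorname{int}\operatorname{dom}\varphi$ and $s$ lies between $r$ and $t$.*

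*Proof.* For the quadratic, take $\theta=1$. Otherwise $\varphi''(t)=t^{p-2}$ with $0<p\le1$, and

$$D_\varphi(r,t)=\int_r^t(\tau-r)\tau^{p-2}\,d\tau. \tag{2.3}$$

By homogeneity we may take $s=1$. Put $X=D_\varphi(r,1)$, $Y=D_\varphi(1,t)$ and $W=\varphi'(t)-\varphi'(1)$. Then $D_\varphi(r,t)=X+Y+(1-r)W$, where $(1-r)W\ge0$. Since $\varphi''$ decreases, Taylor's formula gives

$$X\le(1-r)^2\int_0^1(1-\tau)^{p-1}d\tau=\frac{(1-r)^2}{p}.$$

If $t\le2$, then $\varphi''\ge1/4$ between $1$ and $t$, so $Y\le|t-1||W|\le4W^2$. If $t>2$, then $r\le1$, so $X\le1/p$, while $Y\ge1/8$. In both cases $\sqrt{XY}\le3p^{-1/2}\big(Y+(1-r)W\big)$. For $\theta=\sqrt p/9$ we obtain $2\theta\sqrt{XY}+\theta^2Y\le Y+(1-r)W$, which is the claim. □

**Lemma 2.3.** [20] *If the pairs of a set with at least $3\cdot q!$ elements are colored with $q$ colors, then there are three elements whose three pairs have the same color.*

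The last definition describes a descent sequence read backward in time.

**Definition 2.4.** Fix $c\in(0,1]$. A *chain* consists of points $z_0,\dots,z_N\in\mathbb{R}^n$, $N\ge1$, and normals $u_1,\dots,u_N\in\mathbb{S}$ such that $\ell_k:=\|z_k-z_{k-1}\|>0$ and

$$\langle u_k,z_k-z_j\rangle\ge c\,\ell_k\qquad(0\le j<k\le N). \tag{2.4}$$

Its length is $L=\sum_k\ell_k$. The chain is *$\delta$-near* a compact set $A\subset\mathbb{S}$ if $\operatorname{dist}(u_k,A)\le\delta$ for all $k$. The set $A$ is *good* if there is $\delta>0$ such that every chain $\delta$-near $A$ satisfies

$$\langle v,z_k-z_0\rangle\ge\delta L\quad\text{for some }v\in A\text{ and some }k.$$

The empty set is good, since no chain is near it. A block of at least two consecutive points of a chain is a chain, and so is a positive multiple of a chain.

For nonempty compact $A\subset\mathbb{S}$, let $\mathcal F(A)$ be the set of $2$-Lipschitz functions from $A$ to $[0,2]$, with the uniform norm. It is compact by the Arzelà–Ascoli theorem. Hence the largest number of its elements that are pairwise more than $\eta$ apart is finite. We denote this number by $\nu_A(\eta)$.

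## 3. Finite Length for the Bregman PPA

We first show that every compact subset of $\mathbb{S}$ is good. As in [10, 11], we follow the support function of the convex hull of the points. The argument there needs this hull to have a uniformly sharp vertex at the current point, which (2.4) does not provide. We use induction over the set of normals instead.

In the first lemma, $\Gamma$ plays the role of the support function of a convex set, measured from $z_0$. The lemma says that the chain must leave this set by a definite amount.

**Lemma 3.1.** *Let $\mathcal G$ be a compact subset of $\mathcal F(A)$ whose members all have good zero sets. For all sufficiently small $\eta>0$, the following holds. Let $\Gamma\in\mathcal G$, let a chain have length at least $1/4$, and suppose that there are $v_k\in A$ with*

$$\|v_k-u_k\|\le\eta,\qquad \Gamma(v_k)+c\,\ell_k\le\langle v_k,z_k-z_0\rangle+\eta\qquad(1\le k\le N). \tag{3.1}$$

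*Then $\langle v,z_k-z_0\rangle>\Gamma(v)+\eta$ for some $v\in A$ and some $k$.*

*Proof.* First fix $\Gamma$. Let $Z$ be its zero set, and let $\delta$ be the constant for $Z$ in Definition 2.4. By compactness, there is $s\in(0,1/4]$ such that $\Gamma(v)\le3s$ implies $\operatorname{dist}(v,Z)\le\delta/2$. If $Z=\emptyset$, this means that $3s<\min\Gamma$. Put $\eta=\frac s2\min\{c,\delta\}$.

Suppose that the conclusion fails. Then (3.1) gives $c\ell_k\le2\eta$, so $\ell_k\le s$ for all $k$. Hence some initial block has length in $[s,2s]$. On this block, $\Gamma(v_k)\le2s+\eta\le3s$, so the block is $\delta$-near $Z$. Since $Z$ is good, some $v\in Z$ and some $k$ satisfy

$$\langle v,z_k-z_0\rangle\ge\delta s>\eta=\Gamma(v)+\eta,$$

a contradiction.

If $\eta$ works for $\Gamma$, then every number in $(0,\eta/2]$ works for every function within $\eta/2$ of $\Gamma$. A finite cover of $\mathcal G$ now gives the lemma. □

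The next proposition is the central step of the paper.

**Proposition 3.1.** *For every $c\in(0,1]$, every compact subset of $\mathbb{S}$ is good.*

*Proof.* Suppose that some compact set is bad, that is, not good. The intersection of a totally ordered family of bad sets is bad. Indeed, if it were good with constant $\delta$, then by compactness some member would lie in its $\delta/2$-neighborhood, and that member would be good with constant $\delta/2$. By Zorn's lemma there is a minimal bad set $A$. It is nonempty, and all its proper compact subsets are good. We show that $A$ is good.

*Step 1: Constants.* Let $P$ be the orthogonal projection onto $\operatorname{span}A$. Choose a basis $e_1,\dots,e_d\in A$ of this space and $b\ge1$ such that

$$\|Pw\|\le b\sum_{i=1}^d|\langle e_i,w\rangle|\qquad(w\in\mathbb{R}^n). \tag{3.2}$$

For $\epsilon>0$, the set $\mathcal G_\epsilon=\{\Gamma\in\mathcal F(A):\max\Gamma\ge\epsilon\}$ is compact. The zero sets of its members are proper subsets of $A$, so Lemma 3.1 applies to it.

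Put $\epsilon_1=1/(2bd)$, and choose $\eta_1\le\min\{c/8,\epsilon_1\}$ that works for $\mathcal G_{\epsilon_1}$. Put $\epsilon_2=\eta_1/(16bd)$, and choose $\eta_2\le\eta_1$ that works for $\mathcal G_{\epsilon_2}$. Finally, put

$$M_1=\frac{10\,\nu_A(\eta_2)}{c},\qquad M=M_1\Big(2+\frac{4bd}{\eta_1}\Big),\qquad\delta=\frac{\eta_2}{M+4/c}.$$

For a chain $\delta$-near $A$, choose $v_k\in A$ with $\|v_k-u_k\|\le\delta$. For $v\in A$, define

$$L_k=\sum_{j=1}^k\ell_j,\qquad r_k=\max_{j\le k}\|P(z_j-z_0)\|,$$

$$H_k(v)=\max_{j\le k}\langle v,z_j-z_0\rangle,\qquad \Gamma_k(v)=H_k(v)-\langle v,z_k-z_0\rangle.$$

The functions $H_k$ are nondecreasing in $k$. If $r_k\le\rho$, then $H_k/\rho$ and $\Gamma_k/\rho$ belong to $\mathcal F(A)$. By (2.4), $c\ell_k\le\|P(z_k-z_{k-1})\|+\delta\ell_k$. Since $\delta\le c/2$, it follows that

$$\ell_k\le4r_k/c. \tag{3.3}$$

In particular, $r_1>0$. In Steps 2–5 we consider chains that are $\delta$-near $A$ and also satisfy

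$$\delta L_k\le\eta_2r_k\qquad(1\le k\le N). \tag{3.4}$$

Step 6 removes this extra assumption.

*Step 2: Growth of $H_k$.* Let $i\in\{1,2\}$, $k<l$ and $r_l\le\rho$. We claim that

$$\max\Gamma_k\ge\epsilon_i\rho\ \text{ and }\ L_l-L_k\ge\rho/4\quad\Longrightarrow\quad\max(H_l-H_k)>\eta_i\rho. \tag{3.5}$$

For $j'\le k<j\le l$, inequalities (2.4) and (3.4) give

$$\langle v_j,z_j-z_{j'}\rangle\ge c\ell_j-\delta L_l\ge c\ell_j-\eta_i\rho.$$

Hence $\Gamma_k(v_j)+c\ell_j\le\langle v_j,z_j-z_k\rangle+\eta_i\rho$. Apply Lemma 3.1 to $\Gamma_k/\rho$ and the chain $z_k/\rho,\dots,z_l/\rho$. It gives $v\in A$ and $j\le l$ with $\langle v,z_j-z_k\rangle>\Gamma_k(v)+\eta_i\rho$. Adding $\langle v,z_k-z_0\rangle$ to both sides proves (3.5).

*Step 3: We have $\max H_N\ge\eta_1r_N$.* Write $r=r_N$, and suppose that $\max H_N<\eta_1r$. For every $k$,

$$c\ell_k\le\langle u_k,z_k-z_0\rangle\le H_N(v_k)+\delta L_N\le2\eta_1r,$$

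so $\ell_k\le r/4$. Let $k$ be the first index with $\|P(z_k-z_0)\|\ge r/2$. Then $r_k\le3r/4$, so $k<N$ and $L_N-L_k\ge r/4$.

By (3.2), some $v\in A$ has $|\langle v,z_k-z_0\rangle|\ge\epsilon_1r$. This inner product is negative, because $H_N(v)<\epsilon_1r$. Hence $\Gamma_k(v)\ge\epsilon_1r$. Now (3.5) with $i=1$, $l=N$ and $\rho=r$ gives $\max H_N>\eta_1r$, a contradiction.

*Step 4: Chains without peaks are short.* Call an index $k\ge1$ a *peak* if $\max\Gamma_k\le2\epsilon_2r_k$. At a peak, the current point is nearly maximal in all directions of $A$ at once. We claim that $L_N\le M_1r_N$ if no index $k<N$ is a peak.

Fix $\rho\in\{r_N,r_N/2,r_N/4,\dots\}$. The indices $k$ with $\rho/2<r_k\le\rho$ form an interval $I$. If $I\ne\emptyset$, let $k_0=\min I$. As long as possible, let $k_{t+1}$ be the first index in $I$ with $L_{k_{t+1}}-L_{k_t}\ge\rho/4$.

If $k_{t+1}$ exists, then $k_t<N$ is not a peak, so $\max\Gamma_{k_t}\ge\epsilon_2\rho$. By (3.5) and monotonicity, the functions $H_{k_t}/\rho$ are pairwise more than $\eta_2$ apart. Thus at most $\nu_A(\eta_2)$ indices are selected.

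By (3.3), each selected index has $\ell_{k_t}\le4\rho/c$. The unselected indices of $I$ that directly follow it contribute less than $\rho/4$ to the length. Therefore $\sum_{k\in I}\ell_k\le5\nu_A(\eta_2)\rho/c$. Summing over $\rho$ proves the claim.

*Step 5: A peak gives progress in a fixed direction.* Let $\bar e=e_1+\dots+e_d$. We claim that, if $N$ is a peak, then

$$\langle\bar e,z_N-z_0\rangle\ge\frac{\eta_1r_N}{4b}. \tag{3.6}$$

Put $w=z_N-z_0$. For all $v\in A$ we have $\langle v,w\rangle\ge H_N(v)-2\epsilon_2r_N$. Hence $\langle e_i,w\rangle\ge-2\epsilon_2r_N$ for every $i$, and Step 3 gives $\|Pw\|\ge\eta_1r_N/2$. By (3.2),

$$\langle\bar e,w\rangle\ge\sum_i|\langle e_i,w\rangle|-4d\epsilon_2r_N\ge\frac{\eta_1r_N}{2b}-\frac{\eta_1r_N}{4b}.$$

*Step 6: Conclusion.* We prove by induction on $N$ that every chain $\delta$-near $A$ satisfies $L_N\le Mr_N$. The induction hypothesis gives this bound for every proper block. Together with (3.3), it gives $L_N\le(M+4/c)r_N$; for $N=1$, (3.3) alone suffices. Thus every block, including the whole chain, satisfies (3.4) when regarded as a chain in its own right.

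Cut the chain at its first peak, regard the remainder as a new chain, and repeat. Step 4 applies to each resulting block. Every block before the last ends at one of its own peaks. By Steps 4 and 5, its length is at most $4bM_1/\eta_1$ times the increment of $\langle\bar e,\cdot\rangle$ along it. These increments telescope to at most $d\,r_N$.

For the last block, the quantity $r$ is at most $2r_N$, so its length is at most $2M_1r_N$. Adding the two bounds gives $L_N\le Mr_N$ and completes the induction.

Every chain $\delta$-near $A$ therefore satisfies (3.4), and Step 3 gives $\max H_N\ge\eta_1L_N/M\ge\delta L_N$. So $A$ is good, a contradiction. □

We can now bound the length of a sequence of approximate projections onto nested convex sets. The case $c=1$ concerns exact projections and is covered by the theory of [10, 11].

**Theorem 3.1.** *For every $n\ge1$ and $c\in(0,1]$ there is a finite constant $C(n,c)$ with the following property. Let $K_1\supset\dots\supset K_N$ be convex subsets of $\mathbb{R}^n$. Let $x_0\in\mathbb{R}^n$ and $x_k\in K_k$ satisfy*

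$$c\,\|x_k-x_{k-1}\|\le\operatorname{dist}(x_{k-1},K_k)\qquad(1\le k\le N). \tag{3.7}$$

*Then*

$$\sum_{k=1}^N\|x_k-x_{k-1}\|\le C(n,c)\operatorname{dist}(x_0,K_N).$$

*Proof.* We may assume that the sets are closed. Translate an arbitrary point of $K_N$ to the origin. It suffices to bound the length by $C(n,c)\|x_0\|$. Discard the steps of length zero together with their sets, and assume that some step remains.

Put $z_k=x_{N-k}$ and $Q_k=\operatorname{conv}\{0,z_0,\dots,z_k\}$. Let $u_k$ be the unit vector pointing to $z_k$ from its projection onto $K_{N-k+1}$. This set contains $Q_{k-1}$, so (3.7) gives

$$\langle u_k,z_k-w\rangle\ge c\,\ell_k\qquad(w\in Q_{k-1}). \tag{3.8}$$

Thus the $z_k$ form a chain. Put $m_k=\max_{j\ge k}\|z_j\|$. Since $\mathbb{S}$ is good, the length is at most $2m_0/\delta$, where $\delta$ depends only on $n$ and $c$. It remains to compare $m_0$ with $m_N=\|x_0\|$.

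Taking $w=0$ in (3.8) gives $c\ell_k\le\|z_k\|$. Hence $m_N>0$ and $m_{k-1}\le qm_k$, where $q=1+1/c$. Let $\sigma_k$ be the support function, restricted to $\mathbb{S}$, of

$$B_k=\{w\in m_k^{-1}Q_k:\|w\|\le1\}.$$

The convex sets $Q_k$ contain the origin and increase, while $m_k$ is nonincreasing. So the sets $B_k$ increase. Let $\eta$ be given by Lemma 3.1 for $\mathcal G=\mathcal F(\mathbb{S})$, which is allowed by Proposition 3.1.

Suppose that $k<l$ and $m_l\le m_k/2$. Then the chain $z_k/m_k,\dots,z_l/m_k$ contains a point of norm $1$ and ends at a point of norm at most $1/2$, so its length is at least $1/2$. The function $\Gamma=\sigma_k-\langle\cdot,z_k/m_k\rangle$ belongs to $\mathcal F(\mathbb{S})$. By (3.8), condition (3.1) holds with $v_j=u_j$. Lemma 3.1 gives $v\in\mathbb{S}$ and $j\in[k,l]$ with

$$\langle v,z_j/m_k\rangle>\sigma_k(v)+\eta.$$

Since $z_j/m_k\in B_l$, we obtain $\max(\sigma_l-\sigma_k)>\eta$.

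Start from $k_0=0$. As long as possible, let $k_{t+1}$ be the first index with $m_{k_{t+1}}\le m_{k_t}/2$. The functions $\sigma_{k_t}$ are pairwise more than $\eta$ apart, so at most $\nu=\nu_{\mathbb{S}}(\eta)$ indices are selected. Moreover, $m_{k_{t+1}}\ge m_{k_t}/(2q)$, and $m_N>m_{k_t}/2$ for the last selected index. Therefore $m_0\le(2q)^{\nu}\|x_0\|$. □

The main result for well-conditioned kernels follows.

**Theorem 3.2.** *Let $X^*\neq\emptyset$, and let $\{x_k\}$ be generated by (1.2) with arbitrary $\lambda_k>0$. Suppose that all the kernels $h_k$ satisfy the angle condition with the same constant $c$. Then $\{x_k\}$ converges to a point $\bar x$, and for every $k$,*

$$\|x_k-\bar x\|\le\sum_{j=k}^\infty\|x_{j+1}-x_j\|\le C(n,c)\operatorname{dist}(x_k,X^*). \tag{3.9}$$

*In particular, this holds with $c=1/\kappa$ if $h_k$ is $\alpha_k$-strongly convex and $\beta_k$-smooth with $\beta_k/\alpha_k\le\kappa$. In that case, $\bar x\in X^*$ whenever $\sum_k\lambda_k/\beta_k=\infty$.*

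*Proof.* The convex sets $K_j=[f\le f(x_j)]$, $j\ge1$, are nested and contain $X^*$. For $w\in K_{j+1}$, (2.1) gives $\langle g_{j+1},w-x_{j+1}\rangle\le0$. By the angle condition,

$$\|g_{j+1}\|\|x_j-w\|\ge\langle g_{j+1},x_j-x_{j+1}\rangle\ge c\,\|g_{j+1}\|\|x_j-x_{j+1}\|.$$

If $g_{j+1}=0$, then $x_{j+1}=x_j$ by strict convexity. So (3.7) holds in all cases. Apply Theorem 3.1 to $x_k,\dots,x_N$ and let $N\to\infty$. This proves convergence and (3.9).

For $\beta_k$-smooth kernels, (2.1) gives

$$\sum_k\frac{\lambda_k}{\beta_k}\|g_{k+1}\|\le\sum_k\|x_{k+1}-x_k\|<\infty.$$

If $\sum_k\lambda_k/\beta_k=\infty$, then a subsequence of $\{g_k\}$ tends to zero. The graph of $\partial f$ is closed, so $0\in\partial f(\bar x)$. □

By (3.9), any rate for $\operatorname{dist}(x_k,X^*)$, linear or not, passes to the iterates. The angle condition is also necessary for a bound of this form.

**Corollary 3.1.** *Let $h$ be a Legendre function on $\mathbb{R}^n$. The following are equivalent.*

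(i) *There is $C$ such that (1.3) holds for every $f$ with $X^*\ne\emptyset$ and every BPPA sequence with the fixed kernel $h$.*

(ii) *The kernel $h$ satisfies the angle condition for some $c>0$.*

*Proof.* Theorem 3.2 shows that (ii) implies (i). Assume (i), take distinct $x,y\in U$, and put $g=\nabla h(x)-\nabla h(y)$. Let $f$ be the indicator function of the half-space $\{w:\langle g,w-y\rangle\le0\}$. The BPPA sequence starting at $x$ is $x,y,y,\dots$, and $\operatorname{dist}(x,X^*)=\langle g,x-y\rangle/\|g\|$. So (1.3) is the angle condition with $c=1/C$. □

Theorem 3.1 also covers explicit and inexact steps. Below, (i) is the descent inequality of Absil, Mahony and Andrews [5]. The two inequalities in (ii) are those of Attouch, Bolte and Svaiter [6].

**Corollary 3.2.** *Let $f$ be proper, lower semicontinuous and convex on $\mathbb{R}^n$, with $X^*\neq\emptyset$. Let $\{x_k\}\subset\operatorname{dom}f$, and put $s_k=\|x_{k+1}-x_k\|$.*

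(i) *Suppose that there are $c\in(0,1]$ and $g_k\in\partial f(x_k)$ such that $f(x_k)-f(x_{k+1})\ge c\|g_k\|s_k$ for all $k$, and that $s_k=0$ whenever $g_k=0$. Then $\sum_ks_k\le C(n,c)\operatorname{dist}(x_0,X^*)$.*

(ii) *Suppose that there are $a,b>0$ and $g_{k+1}\in\partial f(x_{k+1})$ such that $f(x_k)-f(x_{k+1})\ge as_k^2$ and $\|g_{k+1}\|\le bs_k$ for all $k$. Then $\sum_ks_k<\infty$, and $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* Put $K_k=[f\le f(x_k)]$. The subgradient inequality gives

$$f(x_k)-f(x_{k+1})\le\|g_k\|\operatorname{dist}(x_k,K_{k+1}).$$

In case (i), this implies (3.7), and Theorem 3.1 applies.

In case (ii), it gives $as_k^2\le bs_{k-1}\operatorname{dist}(x_k,K_{k+1})$ for $k\ge1$. If one step vanishes, then so do all later steps. We may thus assume that all $s_k>0$. Let $I=\{k\ge1:s_k\ge s_{k-1}/2\}$. If $I$ is finite, then the steps eventually decay geometrically. Otherwise, consecutive elements $k<l$ of $I$ satisfy

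$$\|x_l-x_k\|\le\sum_{j=k}^{l-1}s_j\le2s_k\le\frac{4b}a\operatorname{dist}(x_k,K_l)\le\frac{4b}a\|x_l-x_k\|.$$

By Theorem 3.1, the subsequence indexed by $I$ has finite length. The same inequalities then give $\sum_js_j<\infty$. Finally, $g_k\to0$, so the limit lies in $X^*$. □

**Remark 3.1.** Let $f=f_1+f_2$ have a minimizer, where $f_1$ is convex and $L$-smooth and $f_2$ is proper, lower semicontinuous and convex. The variable metric forward–backward method is

$$x_{k+1}=\arg\min_x\Big\{f_2(x)+\langle\nabla f_1(x_k),x\rangle+\tfrac12\langle M_k(x-x_k),x-x_k\rangle\Big\}.$$

If $\alpha I\preceq M_k\preceq\beta I$ with $\alpha>L/2$, then (ii) holds with $a=\alpha-L/2$ and $b=\beta+L$. So in $\mathbb{R}^n$ the iterates converge to a minimizer, with finite length, however the symmetric matrices $M_k$ are chosen within these bounds.

We turn to entropic kernels, for which the angle condition can fail near the boundary. The next lemma adapts an idea of Zolotov [14], who showed that a long self-contracted curve in a metric space contains a large set without nearly straight triples. Our version needs neither symmetry nor a triangle inequality.

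**Lemma 3.2.** *Let $d(i,k)$, $0\le i\le k\le N$, be nondecreasing in $k$, with $d(i,i)=0$. Let $m\ge3$ and $\theta\in(0,1]$. Suppose that every set of $m$ indices contains $i<j<k$ with*

$$d(i,k)-d(i,j)\ge\theta\,d(j,k). \tag{3.10}$$

*Then $\sum_{j<N}d(j,j+1)\le(m/\theta)^m\max_id(i,N)$.*

*Proof.* We construct sets $S_0=\{0\},S_1,\dots,S_N$. At stage $k$, delete from $S_{k-1}$, simultaneously, every $j$ that satisfies (3.10) for some $i\in S_{k-1}$ with $i<j$. Choose one such $i$ as the *parent* of $j$, and put $e(j)=k$. Then add $k$ to obtain $S_k$. For $j\in S_N$, put $e(j)=N$.

If $i<j<l$ all belong to $S_k$, then $i,j\in S_{l-1}$ and $j$ survived stage $l$. So this triple violates (3.10). Hence $|S_k|<m$ for all $k$.

Put $w(j)=d(j,e(j))$ and $I_j=\{j,\dots,e(j)-1\}$. Since $t\in I_j$ implies $j\in S_t$, each $t$ lies in fewer than $m$ of these intervals. If $j$ is a child of $i$, then $I_j\subset I_i$. Summing (3.10) over the children $j$ of $i$ gives

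$$\theta\sum_jw(j)\le\sum_j\sum_{t\in I_j}\big(d(i,t+1)-d(i,t)\big)\le m\,w(i).$$

The parent relation defines a forest whose roots are the elements of $S_N$. A deleted index $j$ and all its ancestors belong to $S_j$, so $j$ has at most $m-2$ ancestors. Therefore

$$\sum_jw(j)\le m\sum_{t=0}^{m-2}(m/\theta)^t\max_id(i,N)\le(m/\theta)^m\max_id(i,N).$$

Finally, $d(j,j+1)\le w(j)$ for $j<N$. □

**Theorem 3.3.** *Let $h$ be an entropic kernel, and let $\{x_k\}\subset U$ be generated by (1.2) with $h_k=h$ and arbitrary $\lambda_k>0$. There is a constant $C_h$, depending only on $h$, such that for every $N$,*

$$\sum_{k=0}^{N-1}\sqrt{D_h(x_{k+1},x_k)}\le C_h\max_{k\le N}\sqrt{D_h(x_k,x_0)}. \tag{3.11}$$

*If $f$ attains its minimum over $\overline U$, then*

$$\sum_{k=0}^\infty\sqrt{D_h(x_{k+1},x_k)}<\infty\qquad\text{and}\qquad\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty.$$

*If in addition $\sum_k\lambda_k=\infty$, then the limit of $\{x_k\}$ minimizes $f$ over $\overline U$.*

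*Proof.* Taking $w=x_j$ in (2.2) gives

$$D_h(x_j,x_{k+1})\le D_h(x_j,x_k)\qquad(j>k). \tag{3.12}$$

Put $z_i=x_{N-i}$ and $d(i,k)=\sqrt{D_h(z_i,z_k)}$. By (3.12), $d(i,k)$ is nondecreasing in $k\ge i$. We have

$$d(i,k)^2=\sum_{r=1}^Jd_r(i,k)^2,\qquad d_r(i,k)=\sqrt{D_{\varphi_r}\big(\xi_r(z_i),\xi_r(z_k)\big)}.$$

Color each pair $i<k$ by the set $\{r:\xi_r(z_i)\le\xi_r(z_k)\}$, together with one index $r$ that maximizes $d_r(i,k)$. There are at most $J2^J$ colors. By Lemma 2.3, any $m=3\cdot(J2^J)!$ indices contain a triple $i<j<k$ of a single color.

For this triple, $\xi_r(z_j)$ lies between $\xi_r(z_i)$ and $\xi_r(z_k)$ for every $r$. Let $\theta_0$ be the smallest of the constants that Lemma 2.2 gives for the terms of $h$. Then

$$d_r(i,k)-d_r(i,j)\ge\theta_0d_r(j,k)\ge0\qquad(1\le r\le J).$$

Now let $r$ be the common maximizing index, so that $d\le\sqrt J\,d_r$ on all three pairs. Unless $z_i=z_j=z_k$,

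$$d(i,k)-d(i,j)=\frac{d(i,k)^2-d(i,j)^2}{d(i,k)+d(i,j)}\ge\frac{d_r(i,k)^2-d_r(i,j)^2}{\sqrt J\,\big(d_r(i,k)+d_r(i,j)\big)}\ge\frac{\theta_0}J\,d(j,k).$$

If the three points coincide, the resulting inequality is trivial. Lemma 3.2 gives (3.11) with $C_h=(mJ/\theta_0)^m$.

Let $x^*$ minimize $f$ over $\overline U$. By (2.2), $D_h(x^*,x_k)\le D_h(x^*,x_0)$. Each $D_{\varphi_r}(\xi_r(x^*),t)$ tends to infinity as $|t|\to\infty$ in its domain; for the nonquadratic terms this follows from (2.3). So every sequence $\{\xi_r(x_k)\}$ is bounded, and hence so is $\{x_k\}$.

Since $h$ is continuous on $\overline U$, the right side of (3.11) is bounded in $N$, and the first series converges. Since $h$ is strongly convex on bounded convex sets, the second series converges too.

Finally, summing (2.2) gives $\sum_k\lambda_k\big(f(x_{k+1})-f(x^*)\big)\le D_h(x^*,x_0)$. If $\sum_k\lambda_k=\infty$, then $f(x_k)\to f(x^*)$, and the last claim follows from lower semicontinuity. □

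**Remark 3.2.** The proof of (3.11) uses the algorithm only through (3.12). That inequality also holds for the Bregman proximal gradient method on a convex composite problem whose smooth part is $L$-smooth relative to $h$, provided that $\lambda_k\le1/L$; see the descent inequality in [21]. So (3.11) also covers entropic mirror descent with such steps.

We close with two examples, both built from the following elementary construction. It is valid in any Hilbert space, for finite or infinite sequences.

**Lemma 3.3.** *Let the kernels $h_k$ be finite everywhere. Given points $x_k$, put $y_k=\nabla h_{k-1}(x_{k-1})-\nabla h_{k-1}(x_k)$ for $k\ge1$. Suppose that there are $\mu_k>0$ such that*

$$\langle y_k,w-x_k\rangle\le-\mu_k\qquad\text{for }w\in\{0,x_{k+1},x_{k+2},\dots\}.$$

*Then $\{x_k\}$ is generated by (1.2), with parameters $\lambda_k\ge1$, for a Lipschitz convex function that is minimized at $0$.*

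*Proof.* Put $\psi_k(x)=\mu_k+\langle y_k,x-x_k\rangle$. Choose $\gamma_k\in(0,1]$ successively, so small that $\gamma_k\|y_k\|\le1$ and $\gamma_k\psi_k(x_j)\le\gamma_j\mu_j$ for $1\le j<k$. The function $f=\sup\{0,\gamma_1\psi_1,\gamma_2\psi_2,\dots\}$ vanishes at $0$ and is nonnegative, convex and $1$-Lipschitz. Moreover, $f(x_k)=\gamma_k\psi_k(x_k)$, so $\gamma_ky_k\in\partial f(x_k)$. This is the optimality condition for (1.2) with $\lambda_{k-1}=1/\gamma_k$. □

**Example 3.1.** The length can be infinite for the fixed Legendre kernel $h(s,t)=s^2/2+t^4/4$ on $\mathbb{R}^2$. Put $a_k=1/(k+1)$ and

$$x_k=\Big(3\sum_{j\ge k}a_j^2,\ (-1)^ka_k\Big).$$

Then $y_k=\big(3a_{k-1}^2,\ (-1)^{k-1}(a_{k-1}^3+a_k^3)\big)$. Since $a_{k-1}\le2a_k$, every $w\in\{0,x_{k+1},x_{k+2},\dots\}$ satisfies

$$\langle y_k,w-x_k\rangle\le-9a_{k-1}^2a_k^2+4a_{k-1}^3a_k\le-a_{k-1}^2a_k^2.$$

By Lemma 3.3, this is a BPPA sequence that converges to a minimizer. Its length is at least $\sum_ka_k=\infty$.

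**Example 3.2.** The dimension matters in Theorem 3.2. Let $e_0,e_1,\dots$ be an orthonormal basis, and put $x_k=2^ke_k$. Let $h_k(x)=\frac12\langle M_kx,x\rangle$, where $M_k$ acts as

$$\begin{pmatrix}10&3\\3&1\end{pmatrix}$$

on $\operatorname{span}\{e_k,e_{k+1}\}$ and as the identity on the orthogonal complement. All eigenvalues lie in $[1/11,11]$. Here $y_k=2^{k-1}(4e_{k-1}+e_k)$, so Lemma 3.3 applies with $\mu_k=2^{2k-1}$, and $\operatorname{dist}(x_0,X^*)\le1$.

In $\mathbb{R}^n$ with $n\ge2$, the first $n-1$ steps show that the constant in (1.3) is at least $2^{n-1}$ for $\kappa=121$. In $\ell^2$, the sequence is unbounded although $f$ has a minimizer.

## 4. Conclusions

For a solvable convex problem in $\mathbb{R}^n$, the BPPA sequence has finite length for arbitrarily changing kernels that share an angle constant, and for a fixed entropic kernel. Neither result needs a growth condition on the objective. The theorem on nested convex sets behind the first result also applies to explicit and inexact descent methods.

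Our proof of Theorem 3.1 uses compactness and gives no explicit value of $C(n,c)$. Example 3.2 shows that this constant grows at least exponentially in $n$ for small $c$, and its true size remains open. Corollary 3.1 characterizes the kernels that admit the uniform bound (1.3). We do not have a characterization of the kernels for which the length is merely finite.
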